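\documentclass[final,1p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Finite-Precision Guarantees of\\ Optimal Continuous-Time Conflict-Based Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal Continuous-time Conflict-Based Search (OC-CBS) is a solver for multi-agent path finding in continuous time due to Combrink, Roselli and Fabian. They proved it exact and solution complete for every monotone and proper objective, in a finite-precision model where conflicts below a fixed time resolution are ignored. Most of their proof concerns termination. This paper gives a short proof of the same theorem, for the same algorithm and under the same assumptions. Each branching is labeled by the agent it constrains and by that agent's current plan, with start times rounded to a fixed grid. We show that no label occurs twice along a branch of the search tree. Plans of bounded cost have only finitely many labels, so termination follows, with an explicit bound on the number of iterations.
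\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Robots in a warehouse and vehicles at an airport must reach their destinations without running into each other. Planning their routes is known as \emph{Multi-Agent Path Finding} (MAPF)~\cite{Stern}. In the classical version time advances in unit steps, and a standard exact solver is \emph{Conflict-Based Search} (CBS)~\cite{CBS}. It plans for each agent separately and resolves a conflict by branching on two constraints. On a solvable instance CBS terminates for a simple reason: only finitely many constraints concern times below a given bound, and none is added twice along a branch~\cite{CBS,Gordon}.

This reason is lost in the continuous-time problem, MAPF$_R$, where actions may start at any real time. Andreychuk et al.~\cite{CCBS} extended CBS to this setting as \emph{Continuous-time CBS} (CCBS). Li et al.~\cite{Revisit} later showed that its published branching rule need not terminate and that its implemented rule can discard optimal solutions. They also introduced \emph{shifting constraints}, which discard no solutions.

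From shifting constraints, Combrink, Roselli and Fabian~\cite{OCCBS} built the branching rule $\delta$-BR and the solver \emph{Optimal Continuous-time CBS} (OC-CBS). Their main theorem states that OC-CBS is exact and solution complete. It assumes a monotone and proper objective, and it holds up to a finite precision: conflicts below a fixed time resolution are ignored. The same authors have since developed an anytime extension for a more general problem~\cite{AOCCBS}, which we do not treat.

The hard part of the theorem is termination. Finite precision makes every constraint forbid a time interval of some minimum length $\eta$, but this is not enough. For example, the intervals $[1/k,\,1/k+\eta)$, $k=1,2,\dots$, all have length $\eta$, all lie in a bounded range, and each forbids a new time. The proof in~\cite{OCCBS} excludes such behavior by following an infinite branch and tracking the lengths and connected components of the sets of times that remain feasible along it.

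This work proves the theorem, under the same assumptions, by recovering the argument for classical CBS with \emph{rounded plans} in place of constraints. Suppose the search branches on a plan $\pi$, and further down the same branch the agent has a plan $\pi'$ with the same moves at nearly the same times. No move of $\pi'$ can be slightly earlier than in $\pi$, because the single-agent planner had already started each move of $\pi$ as early as locally possible. So $\pi'$ is $\pi$ with small non-negative delays, and the constraint imposed on $\pi$ forbids all such plans. Hence rounded plans never repeat. The rounding occurs only in the analysis, and the algorithm is unchanged.

Section~\ref{sec:background} describes the problem, the guarantees and the search. Section~\ref{sec:prelim} recalls the intervals associated with a conflict and the finite-precision assumption. Section~\ref{sec:main} states $\delta$-BR and contains the whole proof. Section~\ref{sec:comparison} compares it with the original, and Section~\ref{sec:conclusions} concludes.

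\section{Background}
\label{sec:background}

This section fixes the setting, which is that of~\cite{OCCBS}, and states the two properties of the single-agent planner on which the proof relies.

\subsection{Problem Formulation}

There are $K$ agents on a finite directed graph, and agent $i$ has a start vertex $S(i)$ and a goal vertex $G(i)$. A finite set $\mathcal A$ of \emph{moves} is given. Each move $m$ traverses an edge and has a duration $m_D>0$. We write $d$ for the smallest of these durations.

A \emph{plan} for agent $i$ is a sequence of timed moves
\[
  \pi=\langle\langle m_1,t_1\rangle,\dots,\langle m_n,t_n\rangle\rangle,\qquad n\ge 0,
\]
where $m_k$ leads from a vertex $v_{k-1}$ to a vertex $v_k$, with $v_0=S(i)$ and $v_n=G(i)$. The \emph{arrival times} are $r_0=0$ and $r_k=t_k+m_{k,D}$, and the real start times must satisfy $t_k\ge r_{k-1}$. Setting $t_{n+1}=\infty$, the agent is at $v_k$ during $[r_k,t_{k+1}]$. Such a stay is a \emph{wait} if it has positive length. The \emph{duration} of the plan is $\pi_D=r_n$. In~\cite{OCCBS} waits are listed as separate actions. Leaving them implicit merges consecutive waits, which changes no motion and increases no duration.

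The \emph{state} of an agent is its vertex when it is at one, and otherwise its current move together with the time elapsed in that move. For each pair of agents, a fixed but arbitrary set of pairs of states is unacceptable, for instance those in which the two bodies overlap. Two timed actions (moves or waits) of different agents \emph{conflict} if, at some instant common to both, the agents' states form an unacceptable pair. The start positions are assumed acceptable, so it suffices to consider \emph{move-move} and \emph{move-wait} conflicts.

A \emph{joint plan} $\Pi$ consists of one plan $\pi_i$ per agent, and is a \emph{solution} if it has no conflict. Its objective value is $\sigma(\Pi)=f(\pi_{1,D},\dots,\pi_{K,D})$, where the real-valued function $f$ satisfies:
\begin{itemize}
  \item \textbf{Monotonicity}: increasing an argument never decreases $f$.
  \item \textbf{Properness}: for each real $c$ there is a finite $B(c)$ such that $f(x)\le c$ implies $\max_i x_i\le B(c)$.
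\end{itemize}
Sum-of-costs and makespan are examples, both with $B(c)=c$.

\subsection{Algorithmic Guarantees}
\label{sec:guarantees}

In the finite-precision model of~\cite{OCCBS}, the search acts only on conflicts that are large enough to be resolved numerically and ignores the others. We call the former \emph{resolvable} and quantify them in Section~\ref{sec:precision}. In this model, an algorithm is
\begin{itemize}
  \item \emph{exact} if any joint plan it returns has no resolvable conflict and has an objective value no larger than that of any solution;
  \item \emph{solution complete} if, whenever a solution exists, it halts and returns a joint plan with no resolvable conflict.
\end{itemize}
This spells out the optimality up to precision that is established in~\cite{OCCBS}. There too, the stopping test ignores unresolvable conflicts, while the soundness proof counts every unacceptable instant as a conflict. If the returned joint plan has no unresolvable conflict either, then it is an optimal solution in the literal sense.

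\subsection{Continuous-time Conflict-Based Search}
\label{sec:search}

We say that a plan \emph{uses} the move $m_k$ at time $t_k$, and uses the vertex $v_k$ at every time in $[r_k,t_{k+1}]$. A \emph{constraint} $\langle i,x,J\rangle$ consists of an agent $i$, a move or vertex $x$, and a bounded interval $J$ that is closed on the left and open on the right. It forbids $i$ from using $x$ at any time in $J$.

\subsubsection{The Single-Agent Planner}

Plans are computed by CSIPP~\cite{CCBS}, which is Safe Interval Path Planning~\cite{SIPP} with safe intervals determined by constraints. Given finitely many constraints on an agent, it has the following properties.
\begin{enumerate}[label=(P\arabic*)]
  \item\label{P1} It halts and returns a plan of minimum duration among those satisfying the constraints, or reports correctly that there is none.
  \item\label{P2} For each move $\langle m_k,t_k\rangle$ of the returned plan with $t_k>r_{k-1}$, some constraint on $m_k$ has right endpoint $t_k$, or some constraint on $v_k$ has right endpoint $r_k$.
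\end{enumerate}
Property~\ref{P1} is the standard guarantee of safe interval planning~\cite{SIPP,CCBS}. It is also taken as given in~\cite{OCCBS}, and it is the only result we import.

Property~\ref{P2} restates how CSIPP chooses start times~\cite[Section~5.4.2]{OCCBS}. On reaching $v_{k-1}$ in a safe interval that ends at time $e$, it takes $[r_{k-1},e)$ and deletes every $t$ such that $m_k$ is forbidden at $t$ or $v_k$ is forbidden at $t+m_{k,D}$. It starts $m_k$ only at the left endpoint of a maximal remaining interval. Such an endpoint is either $r_{k-1}$ or the right endpoint of a deleted interval.

\subsubsection{The Constraint Tree}

The search builds a binary \emph{constraint tree} (CT). A node $N$ holds a finite set $N_C$ of constraints and a joint plan $N_\Pi$, in which each agent's plan is computed by CSIPP from that agent's constraints in $N_C$. The root has no constraints.

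Each iteration selects an unexpanded node $N$ with the smallest value of $\sigma(N_\Pi)$. If $N_\Pi$ has no resolvable conflict, it is returned. Otherwise $N$ is \emph{expanded}: a branching rule turns one resolvable conflict into two constraints, one for each agent involved, and each constraint is added to $N_C$ to form a child. A child is discarded if CSIPP finds no plan for it. Ties and the choice of conflict may be settled arbitrarily.

\section{Preliminaries}
\label{sec:prelim}

We recall the intervals from which the branching rule is built, and then the assumption on their lengths.

\subsection{Unsafe, Intersection and Collision Intervals}
\label{sec:intervals}

Consider a move-move conflict between $\langle m^i,t^i\rangle$ and $\langle m^j,t^j\rangle$. The \emph{unsafe interval} of $i$ is the longest interval $[t^i,t^i_u)$ such that $\langle m^i,t\rangle$ conflicts with $\langle m^j,t^j\rangle$ for every $t$ in it. The unsafe interval $[t^j,t^j_u)$ of $j$ is defined symmetrically.

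Consider next a move-wait conflict, in which $i$ executes $\langle m^i,t^i\rangle$ and $j$ waits at $v$ during $[p,q]$, where $q=\infty$ is allowed. The \emph{intersection interval} $I$ is a maximal interval of instants at which $i$, executing this move, would be in conflict with $j$ if $j$ were at $v$. Among such intervals, \cite{OCCBS} takes the first that meets $[p,q]$, but this choice plays no role below. We denote the endpoints of $I$ by $a\le b$. The \emph{collision interval} is $I\cap[p,q]$.

\subsection{Finite-precision Considerations}
\label{sec:precision}

As in~\cite{OCCBS}, we reason about times as real numbers, and precision enters through a lower bound on interval lengths. We need only the following part of the assumption in~\cite[Section~3.2.1]{OCCBS}.

\begin{assumption}[Finite precision]
\label{ass:precision}
There is a constant $\ell>0$ such that both unsafe intervals of every resolvable move-move conflict, and the collision interval of every resolvable move-wait conflict, have length at least $\ell$.
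\end{assumption}

\section{Optimal Continuous-Time Conflict-Based Search}
\label{sec:main}

After stating $\delta$-BR, we show that it loses no solutions and that each of its constraints blocks small delays. We then prove that rounded plans do not repeat and deduce the theorem. Assumption~\ref{ass:precision} is in force throughout.

\subsection{Branching rule $\delta$-BR}

\begin{definition}[$\delta$-BR~\cite{OCCBS}]
Fix $\gamma\in(0,1)$. In the notation of Section~\ref{sec:intervals},
\begin{itemize}
  \item a move-move conflict yields $\langle i,m^i,[t^i,t^i_u)\rangle$ and $\langle j,m^j,[t^j,t^j_u)\rangle$;
  \item a move-wait conflict yields $\langle i,m^i,[t^i,t^i+\delta)\rangle$ and $\langle j,v,[a+\delta,b)\rangle$, where
  \[
    \delta=\min\bigl(\gamma(b-a),\;q-a\bigr).
  \]
\end{itemize}
OC-CBS is the search of Section~\ref{sec:search} with this branching rule.
\end{definition}

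In~\cite{OCCBS}, the waiting agent is forbidden both to wait at $v$ and to start a move out of $v$ during $[a+\delta,b)$. An agent uses $v$ precisely when it does one of these two things, so our single vertex constraint expresses the same restriction.

\subsection{Soundness}

The two cases of the first lemma are the soundness results of~\cite{CCBS} and~\cite{Revisit}, as combined in~\cite{OCCBS}. Both follow by shifting time.

\begin{lemma}[Soundness of $\delta$-BR]
\label{lem:sound}
Every solution satisfies at least one of the two constraints that $\delta$-BR creates from a conflict.
\end{lemma}

\begin{proof}
We show that a joint plan violating both constraints has a conflict.

In the move-move case, $i$ starts $m^i$ at some $t^i+s\in[t^i,t^i_u)$ and $j$ starts $m^j$ at some $t^j+s'\in[t^j,t^j_u)$. By symmetry, assume $s\ge s'$. Then $t^i+s-s'$ lies in the unsafe interval of $i$, so $\langle m^i,t^i+s-s'\rangle$ conflicts with $\langle m^j,t^j\rangle$. Delaying both moves by $s'$ preserves the conflict.

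In the move-wait case, $i$ starts $m^i$ at $t^i+s$ with $0\le s<\delta$, and $j$ is at $v$ at some time $u\in[a+\delta,b)$. At time $u$, agent $i$ is in the state that $\langle m^i,t^i\rangle$ reaches at time $u-s$. Since $a<u-s<b$, this state is in conflict with $j$ at $v$.
\end{proof}

\subsection{Blocking Small Delays}

Set
\[
  \eta=\min(\gamma,1-\gamma)\,\ell>0.
\]
The next lemma condenses the length estimates of~\cite[Sections~5.4.3--5.4.4]{OCCBS}.

\begin{lemma}[Blocking]
\label{lem:block}
For each constraint $\langle i,x,J\rangle$ created when a node $N$ is expanded, the plan of $i$ in $N_\Pi$ uses $x$ at a time $u$ with $[u,u+\eta)\subseteq J$. In particular, every constraint in the CT has length at least $\eta$.
\end{lemma}

\begin{proof}
In a move-move conflict, let $u$ be the start time of the move. Then $J$ is an unsafe interval, which begins at $u$ and has length at least $\ell$.

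In a move-wait conflict, $I\cap[p,q]$ has length at least $\ell$, so each of $b-a$, $q-a$ and $b-p$ is at least $\ell$. For the moving agent, let $u$ again be the start time of the move, and note that $\delta\ge\gamma\ell\ge\eta$. For the waiting agent, let $u=\max(p,a+\delta)$. Since $a+\delta\le q$, we have $u\in[p,q]$, so the plan uses $v$ at $u$. Moreover,
\[
  b-u=\min(b-p,\;b-a-\delta)\ge\min\bigl(\ell,\,(1-\gamma)\ell\bigr)\ge\eta,
\]
so $[u,u+\eta)\subseteq[a+\delta,b)$.
\end{proof}

\subsection{Rounded Plans Do Not Repeat}

\begin{definition}[Label]
Consider the CT edge from a node $N$ to the child that constrains agent $i$, and let $\langle\langle m_1,t_1\rangle,\dots,\langle m_n,t_n\rangle\rangle$ be the plan of $i$ in $N_\Pi$. The \emph{label} of the edge consists of $i$ and the \emph{rounded plan}
\[
  \bigl\langle\langle m_1,\lfloor t_1/\eta\rfloor\rangle,\dots,\langle m_n,\lfloor t_n/\eta\rfloor\rangle\bigr\rangle.
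\]
\end{definition}

\begin{lemma}[No repetition]
\label{lem:norepeat}
The edges of a descending path in the CT have distinct labels.
\end{lemma}

\begin{proof}
Suppose that an edge leaving $N$ and a later edge leaving $N'$ have the same label. Let $\langle i,x,J\rangle$ be the constraint added on the first edge. Let $\pi$ and $\pi'$ be the plans of $i$ at $N$ and $N'$, and mark the times of $\pi'$ by primes. The two plans have the same moves, and
\[
  |t'_k-t_k|=|r'_k-r_k|<\eta\qquad\text{for }k=1,\dots,n.
\]
Constraints are inherited, so $\pi'$ satisfies $\langle i,x,J\rangle$ as well as all constraints on $i$ in $N_C$.

\emph{No move of $\pi'$ is earlier than in $\pi$.} Otherwise, take the least $k$ with $t'_k<t_k$. Then
\[
  r_{k-1}\le r'_{k-1}\le t'_k<t_k.
\]
By~\ref{P2} applied to $\pi$, agent $i$ has in $N_C$ a constraint on $m_k$ ending at $t_k$, or a constraint on $v_k$ ending at $r_k$. This constraint has length at least $\eta$. It therefore contains $t'_k\in(t_k-\eta,t_k)$ in the first case, and $r'_k\in(r_k-\eta,r_k)$ in the second. Either way $\pi'$ violates it, which is impossible.

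\emph{Hence $\pi'$ violates $\langle i,x,J\rangle$.} We now know that $\pi'$ delays every start and arrival of $\pi$ by an amount in $[0,\eta)$. By Lemma~\ref{lem:block}, $\pi$ uses $x$ at a time $u$ with $[u,u+\eta)\subseteq J$.
\begin{itemize}
  \item If $x=m_k$ and $u=t_k$, then $\pi'$ uses $x$ at $t'_k\in[u,u+\eta)$.
  \item If $x=v_k$ and $r_k\le u\le t_{k+1}$, then $r'_k<u+\eta$ and $u\le t'_{k+1}$. Thus $\pi'$ uses $x$ at $\max(u,r'_k)\in[u,u+\eta)$.
\end{itemize}
This contradiction proves the lemma.
\end{proof}

\subsection{Exactness and Solution Completeness}

It remains to apply the best-first argument of~\cite{CBS} and to count labels.

\begin{theorem}[OC-CBS correctness]
\label{thm:main}
Under Assumption~\ref{ass:precision}, for every $\gamma\in(0,1)$ and every monotone and proper objective, OC-CBS is exact and solution complete in the sense of Section~\ref{sec:guarantees}. Moreover, if $\Pi$ is any solution and $T=B(\sigma(\Pi))$, then OC-CBS returns in fewer than $2^{L+1}$ iterations, where
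\[
  L=K\Bigl(1+|\mathcal A|\bigl(\lfloor T/\eta\rfloor+1\bigr)\Bigr)^{\lfloor T/d\rfloor}.
\]
\end{theorem}

\begin{proof}
A returned joint plan has no resolvable conflict, by the stopping test. Now let $\Pi$ be any solution.

At the start of every iteration, $\Pi$ satisfies the constraints of some unexpanded node. Initially this is the root. When such a node is expanded, $\Pi$ satisfies the constraints of one of its children by Lemma~\ref{lem:sound}, and this child is not discarded by~\ref{P1}. Any such node $N$ has $\sigma(N_\Pi)\le\sigma(\Pi)$, by~\ref{P1} and monotonicity. Hence the search never runs out of nodes, and every selected node has objective value at most $\sigma(\Pi)$. As $\Pi$ was arbitrary, OC-CBS is exact.

By properness, every plan at a selected node has duration at most $T$. It thus has at most $\lfloor T/d\rfloor$ moves, and each entry of its rounded plan takes one of at most $|\mathcal A|(\lfloor T/\eta\rfloor+1)$ values. Every CT edge leaves a selected node, so at most $L$ different labels occur. By Lemma~\ref{lem:norepeat}, the CT has depth at most $L$, and therefore fewer than $2^{L+1}$ nodes. Each iteration selects a new node and the search never runs out of nodes, so it returns in fewer than $2^{L+1}$ iterations.
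\end{proof}

\section{Comparison with the Original Proof}
\label{sec:comparison}

The proof above owes several ingredients to~\cite{OCCBS}. Besides the estimates in Lemma~\ref{lem:block}, these are the observation that CSIPP's choice of earliest start times is essential, and the use of properness to leave only finitely many sequences of moves. The new step is Lemma~\ref{lem:norepeat}.

The termination proof in~\cite[Sections~5.3--5.4]{OCCBS} has eight stages. It extracts an infinite CT path and a sequence of moves that is branched on infinitely often. It then introduces sets of feasible times for each move and vertex, and analyzes moves, finite waits and infinite waits separately. Each branching is shown to make one of three kinds of progress: it removes a definite length of feasible time, removes a whole interval of departure times, or increases the plan duration by a definite amount. Each kind needs its own finiteness argument. Adding up the progress also requires the departure intervals to evolve monotonically along the path, which is delicate because plans with the same moves may pass through different safe intervals.

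Lemma~\ref{lem:norepeat} replaces this analysis by a comparison of two plans. It needs monotonicity of start times only for plans within $\eta$ of each other, where it follows directly from~\ref{P2}. Finite and infinite waits are treated alike, and no infinite path or measure of feasible time appears. The argument also works from an arbitrary solution, so it does not presuppose that the optimum is attained.

\section{Conclusions}
\label{sec:conclusions}

We have given a short proof that OC-CBS is exact and solution complete for monotone and proper objectives in the finite-precision model of~\cite{OCCBS}. The proof also yields an explicit, though very large, bound on the number of iterations. It uses $\delta$-BR only through Lemmas~\ref{lem:sound} and~\ref{lem:block}, and CSIPP only through~\ref{P1} and~\ref{P2}. The same guarantees therefore hold for any binary branching rule on move and vertex constraints that satisfies these two lemmas for some fixed $\eta>0$, combined with any planner that has these two properties.

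\end{document}
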